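# Gradient Boosting on Adversarial Data Streams: Each Stage Multiplies the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming gradient boosting reaches any fixed accuracy after a number of examples linear in the burn-in time $\tau$ of one weak learner, provided that each learner keeps its square-loss edge $\gamma$ on the moving residuals of its predecessors. We determine what is possible when the edge is known only for *fixed* targets, as in the classical notion of weak learnability. For convex symmetric classes of $\mathbb R^m$-valued functions, the sample complexity on i.i.d. streams stays nearly linear in $\tau$. On adversarial streams, it is $\tilde\Theta(\tau^N)$ for an average loss between $(1-\gamma)^N$ and $(1-\gamma)^{N-1}$ with $2\le N\le m$, and $\tilde\Theta(\tau^{m+1})$ for every sufficiently small loss. The lower bounds hold against all online algorithms, and black-box boosters attain them. We also construct a class with burn-in time $O(1/\gamma^2)$ on which every algorithm has constant loss for $2^{\Omega(1/\gamma)}$ rounds. Weak and strong online learnability are therefore not polynomially equivalent for regression.

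## 1 INTRODUCTION

In classification, a learner that slightly beats random guessing can be made arbitrarily accurate at polynomial cost, both in the batch setting (Schapire, 1990) and online (Beygelzimer et al., 2015a). The usual counterpart in regression is gradient boosting (Friedman, 2001), which fits each weak learner to the residual left by the earlier ones.

Hu et al. (2017) analyzed a streaming version of gradient boosting. Their weak learners have *edge* $\gamma$, meaning that

$$\sum_{t=1}^T\|y_t-h_t(x_t)\|^2\le(1-\gamma)\sum_{t=1}^T\|y_t\|^2+R(T),\qquad R(T)=o(T).\tag{1}$$

For the square loss and $N$ learners, the proof of their Theorem 5.1 bounds the average loss by $(1-\gamma^2/16)^N+O(R(T)/(\gamma T))$. Write $R(T)=\sqrt{\tau T}$ and call $\tau$ the *burn-in time*. Then $O(\tau/(\gamma\epsilon)^2)$ rounds suffice for average loss $\epsilon$. Hu et al. point out that the analysis covers adversarial streams whenever the edge holds there.

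No learner satisfies (1) on all sequences, as random signs show, so it matters where (1) is assumed. The theorem of Hu et al. assumes it on residuals that move whenever an earlier learner updates. Their evidence for the assumption, Proposition 4.3, concerns labels $y_t=f^*(x_t)$ given by one fixed function. It is natural to try to improve the theorem so that it needs the edge only for fixed targets.

We determine how far this improvement can go. We give the booster a weak learner that has edge $\gamma$ for every fixed target in a convex symmetric class, on every input sequence, with hypotheses in the same class. At any moment, each residual is then a legitimate target after rescaling, and the difficulty is that it moves. For fixed $\gamma$, $\epsilon$ and output dimension $m$, the results are as follows.

| Setting | Rounds for average loss $\epsilon$ |
|---|---|
| Edge on moving residuals (Hu et al., 2017) | $O(\tau)$ |
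| Fixed targets, i.i.d. inputs | $\tilde O(\tau)$ |
| Fixed targets, adversarial inputs, $(1-\gamma)^N<\epsilon<(1-\gamma)^{N-1}$, $2\le N\le m$ | $\tilde\Theta(\tau^N)$ |
| Fixed targets, adversarial inputs, $\epsilon<(1-\gamma)^m/16$ | $\tilde\Theta(\tau^{m+1})$ |

Each factor $1-\gamma$ in the loss thus costs a factor $\tau$ in the length of the stream, until the exponent reaches $m+1$. Even scalar regression has quadratic sample complexity.

## 2 RELATED WORK

Chen et al. (2012) and Beygelzimer et al. (2015a) proved weak-to-strong theorems for online classification. The latter showed that a weak learner with additive excess loss $S=\tilde\Omega(1/\gamma)$ leads to optimal sample complexity $\tilde\Theta(S/(\gamma\epsilon))$, which is linear in $S$. Our weak learner is the square-loss analogue of the realizable weak online learner of Brukhim et al. (2020). These realizable classification boosters reweight examples without changing their labels, so their targets never move.

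For convex losses, Beygelzimer et al. (2015b), Hazan and Singh (2021), and Noarov and Roth (2026) assume a base learner with a guarantee against arbitrary sequences of linear losses. That assumption already covers moving residuals. The $\Omega(T/N)$ regret bound of Beygelzimer et al. (2015b) limits what can be done with $N$ copies of such a learner. Our lower bound places no restriction on the algorithm. To our knowledge, it is the first for online boosting that rules out a polynomial sample overhead in this unrestricted sense.

In the batch setting, Duffy and Helmbold (2000) studied regression ensembles that call the base learner on modified samples, and Grubb and Bagnell (2011) proved exponential convergence from an edge. Attias et al. (2023) characterized the optimal loss in realizable online regression by a combinatorial dimension. Our question is how that loss compares with the cost of weak learning.

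Our work is closest to Hu et al. (2017), from which we take the edge condition (1), the vector-valued setting, and the question of stochastic versus adversarial streams.

## 3 PRELIMINARIES

Throughout, $\gamma\in(0,1)$, $q=1-\gamma$, and $\|\cdot\|$ is the Euclidean norm. A nonempty class $\mathcal F$ of functions $\mathcal X\to\mathbb R^m$ is *admissible* if it is convex, symmetric, closed in the topology of pointwise convergence, and satisfies $\|f(x)\|\le1$ for all $f$ and $x$.

### 3.1 Online Regression Setup

The environment fixes a target $f\in\mathcal F$ and inputs $x_1,\dots,x_T$. In round $t$ the algorithm sees $x_t$, predicts $\hat y_t\in\mathbb R^m$, receives $y_t=f(x_t)$, and pays $\|y_t-\hat y_t\|^2$. The algorithm may be randomized, may know $\mathcal F$ and $T$, and has unlimited computation. The labels are noiseless and the loss has condition number one, so neither noise nor conditioning contributes to our lower bounds.

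## 4 WEAK ONLINE LEARNING

**Definition 4.1 (Fixed-Target Edge).** Let $\tau\ge1$. A *$(\gamma,\tau)$-weak learner* for $\mathcal F$ is a deterministic algorithm that, given a horizon $T$, chooses $h_t\in\mathcal F$ from the first $t-1$ examples. It must satisfy (1) with $R(T)=\sqrt{\tau T}$ for every input sequence whose labels are $y_t=f(x_t)$ for some $f\in\mathcal F$.

The *sample complexity* $S_m(\gamma,\tau,\epsilon)$ is the least $T_0$ with the following property. For every $T\ge T_0$ and every admissible $\mathbb R^m$-valued class with a $(\gamma,\tau)$-weak learner, some algorithm has expected average loss at most $\epsilon$ for all targets and all input sequences of length $T$.

To run a learner *at scale $B\ge1$*, divide its labels by $B$ and multiply its hypotheses by $B$. It then handles targets in $B\mathcal F$, outputs hypotheses in $B\mathcal F$, and has excess loss $B^2\sqrt{\tau T}$. A learner with current hypothesis $h$ and target $r$ *fails at $x$ with tolerance $\delta$* if

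$$\|r(x)-h(x)\|^2>q\|r(x)\|^2+\delta .$$

Updating only on failures, in the manner of conservative learners (Littlestone, 1989), gives the following bound.

**Lemma 4.2.** *Run a $(\gamma,\tau)$-weak learner at scale $B$ with horizon $U=\lceil B^4\tau/\delta^2\rceil$ and a fixed target $r\in B\mathcal F$. If it is fed only examples at which it currently fails with tolerance $\delta$, then it is fed fewer than $U$ times.*

Indeed, after $U$ such examples, (1) would give $U\delta<B^2\sqrt{\tau U}$, contrary to the choice of $U$.

### 4.1 Why Is a Fixed-Target Edge a Natural Assumption?

On stochastic streams, Definition 4.1 implies strong learning with polynomial overhead in every output dimension.

**Proposition 4.3.** *Let $\mathcal F$ be an admissible class on a countable set, with a $(\gamma,\tau)$-weak learner, and let the inputs be i.i.d. For all integers $N,J\ge1$, some algorithm satisfies, in every round $t$,*

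$$\mathbb E\|y_t-\hat y_t\|^2\le q^N+\frac4\gamma\sqrt{\frac\tau J}+\frac{NJ}t .$$

Hence $\tilde O(\tau/(\gamma\epsilon)^3)$ rounds give expected average loss $\epsilon$. The algorithm trains its stages one after another, so that each sees a fixed target. The proof is in Appendix A.

## 5 LOWER BOUND

Fix integers $k\ge1$ and $K\ge2$, and put $n=K^{k+1}$. The *nodes* are the binary strings of length at most $n$, viewed as a tree whose root $o$ is the empty string. The *inputs* are the strings of length less than $n$. For a node $u$, let $\chi_u$ be the indicator of the nonempty prefixes of $u$, including $u$ itself. In particular $\chi_o=0$. Set

$$\mathcal M=\Big\{\sum_u\mu_u\chi_u:\ \sum_u|\mu_u|\le1\Big\}.$$

For $0\le j\le k$, let $\pi_jx$ be the longest prefix of the input $x$ whose length is a multiple of $K^{k+1-j}$. For $M$ in the span of $\mathcal M$, write

$$b_j=M(\pi_jx),\qquad b_+=M(x1),\qquad b_-=M(x0).$$

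Since $\pi_0x=o$, we have $b_0=0$. Let $a_j=\sqrt{\gamma q^{j-1}}$, $\alpha=(\sqrt{1+\gamma}-\sqrt q)/2$ and $\beta=\sqrt q/2$. We consider two versions of the class $\mathcal F=\{f_M:M\in\mathcal M\}$:

$$f_M(x)=\big(a_1b_1,\dots,a_kb_k,\ q^{k/2}(b_+-b_-)\big)\in\mathbb R^{k+1},\tag{2}$$

$$f_M(x)=\big(a_1b_1,\dots,a_{k-1}b_{k-1},\ q^{(k-1)/2}(\alpha b_k+\beta b_+)\big)\in\mathbb R^{k}.\tag{3}$$

Version (2) gives the exact loss level. Version (3) saves one output coordinate at the cost of a constant factor.

**Theorem 5.1.** *Both classes are admissible and have a $(\gamma,\tau)$-weak learner with*

$$\tau=2\cdot10^4\,(k+1)^2K\ln K .$$

*There is a distribution over targets and input sequences under which every online algorithm, in each of the first $K^{k+1}$ rounds, has expected loss at least $(1-\gamma)^k$ for class (2), and at least $(1-\gamma)^k/16$ for class (3).*

The hard stream walks down a random branch, as in Littlestone (1988), and the last coordinate of each label reveals the next bit. The main work is to show that the *whole* class, including all signed mixtures of branches, is weakly learnable on *every* stream.

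The intuition is as follows. Along a branch, the first coordinate of (2) depends on only $K$ nodes, and it carries a fraction $\gamma$ of the energy. Subtracting another branch can cancel the first $j$ coordinates and keep the rest, but only for about $K^{k+1-j}$ steps. During that time, coordinate $j+1$ depends on only about $K$ nodes and carries a fraction $\gamma$ of the remaining energy.

Appendix B makes this precise. It splits any target into pieces that never cancel one another and tracks each piece with few updates. What remains untracked in coordinate $j$ is bounded by the target's coordinate $j-1$. Since $a_j^2=qa_{j-1}^2$, this shift yields exactly the edge $\gamma$.

Taking $K=2$ and $k=\lfloor1/(2\gamma)\rfloor$, so that $q^k\ge1/2$, gives an exponential separation from Proposition 4.3.

**Corollary 5.2.** *For every $\gamma\le1/2$, there is an admissible class with $O(1/\gamma)$ outputs and a $(\gamma,O(1/\gamma^2))$-weak learner on which every online algorithm can be forced to have expected loss at least $1/2$ in each of the first $2^{1/(2\gamma)}$ rounds.*

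**Remark.** The square root in $R(T)$ is not the cause. Appendix B.4 shows that the same classes have a learner with edge $\gamma/2$ and excess loss $O\big((kK+\ln T)\ln(nT)/\gamma\big)$.

## 6 ALGORITHMS

Both algorithms below are deterministic, use the weak learner as a black box, and need no horizon. They project their predictions onto the unit ball, which never increases the loss and keeps it at most $4$.

### 6.1 Arbitrary Output Dimension

Algorithm 1 is residual boosting with two changes. A learner updates only when it fails, and each update restarts all later learners.

> **Algorithm 1: Restarted Boosting**
>
> **Input:** $N\ge1$ and $\delta\in(0,1]$. Learner $i\le N$ has scale $2^{i-1}$, tolerance $\gamma\delta$, and the horizon of Lemma 4.2. Its current hypothesis is $h_i$.
>
> In each round $t$:
> 1. Predict the projection of $\sum_{i\le N}h_i(x_t)$ and receive $y_t$.
> 2. Compute the label $y_t-\sum_{j<i}h_j(x_t)$ of each learner $i$.
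> 3. If some learner fails, feed the first such learner its example and restart all later learners.

**Theorem 6.1.** *Let $\mathcal F$ be admissible with a $(\gamma,\tau)$-weak learner. On every stream labelled by a member of $\mathcal F$, Algorithm 1 has loss at most $(1-\gamma)^N+\delta$ in all but $\big(16^N\tau/(\gamma\delta)^2\big)^N$ rounds.*

The proof, in Appendix C, observes that the learners' update counts advance like the digits of a counter.

### 6.2 Fixed Output Dimension

In $\mathbb R^m$, every stage can be made to contribute a new direction, so $m+1$ stages suffice for any accuracy. The right combination of earlier hypotheses depends on the input and is unknown. We therefore try all combinations from a grid, and use the size of each weak prediction to recognize a small residual.

> **Algorithm 2: Restarted Boosting on a Tree**
>
> **Input:** $\epsilon\in(0,1)$. Put $\kappa=\gamma^2\sqrt\epsilon/28$ and $D=(5/\kappa)^m$. Let $\Gamma$ be the set of multiples of $\kappa/(5m)$ in $[-D,D]$.
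>
> Arrange learners in a tree with levels $1,\dots,m+1$. Each learner has an *offset* $g$ and the target $f-g$. The root has $g=0$. A learner at level $j\le m$ has one child for each $c\in\Gamma^j$. That child has offset $\sum_{i\le j}c_ih_i$, where $h_1,\dots,h_j$ are the current hypotheses of its ancestors.
>
> Level $j$ uses scale $B_j=1+D\sum_{i<j}B_i$, tolerance $\kappa^2$, and the horizon of Lemma 4.2.
>
> In each round $t$:
> 1. Choose a learner whose hypothesis minimizes $\|h(x_t)\|$, predict the projection of its offset $g(x_t)$, and receive $y_t$.
> 2. If some learner fails, feed one such learner its example and restart all learners at deeper levels.

**Theorem 6.2.** *Under the assumptions of Theorem 6.1, Algorithm 2 has loss at most $\epsilon$ in all but $C\tau^{m+1}$ rounds, where $C$ depends only on $m$, $\gamma$ and $\epsilon$.*

The proof is in Appendix D.

### 6.3 Optimal Sample Complexity

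**Theorem 6.3.** *Fix $m$, $\gamma$ and $\epsilon>0$, and suppose that one of the following holds:*

*(a) $(1-\gamma)^d<\epsilon<(1-\gamma)^{d-1}$ for an integer $2\le d\le m$;*

*(b) $\epsilon<(1-\gamma)^m/16$, in which case put $d=m+1$.*

*Then there are constants $c,C>0$ such that, for all sufficiently large $\tau$,*

$$c\,(\tau/\ln\tau)^d\le S_m(\gamma,\tau,\epsilon)\le C\tau^d .$$

*Proof.* For the lower bound, apply Theorem 5.1 with $k=d-1$ and $K=\lfloor\tau/(2\cdot10^4d^2\ln\tau)\rfloor$. Use class (2), padded with zero coordinates, in case (a), and class (3) in case (b). The burn-in time is at most $\tau$, and the expected average loss at $T=K^d$ exceeds $\epsilon$.

For the upper bound, use Theorem 6.1 with $N=d$ and $\delta=(\epsilon-q^d)/2$ in case (a), and Theorem 6.2 with accuracy $\epsilon/2$ in case (b). There are $O(\tau^d)$ exceptional rounds, each of loss at most $4$. ∎

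## 7 CONCLUSION

A square-loss edge on fixed targets suffices for polynomial sample complexity on i.i.d. streams. On adversarial streams, each boosting stage multiplies the sample complexity by the burn-in time, up to $m+1$ stages, and no algorithm avoids this. The adversarial guarantee of Hu et al. (2017) therefore depends essentially on assuming the edge for moving residuals.

Theorem 6.3 does not cover the thresholds $\epsilon=q^d$ or the window $q^m/16\le\epsilon\le q^m$. We have not optimized the constants or the running times. It also remains open whether the same exponents hold when weak hypotheses may lie outside the class.

---

# Supplementary Material

## A Proof of Proposition 4.3

We combine online-to-batch conversion (Cesa-Bianchi et al., 2004) with a leave-one-out argument (Haussler et al., 1994). In round $t$, put $\|g\|_t^2=\frac1t\sum_{i\le t}\|g(x_i)\|^2$. Suppose for the moment that all $t$ labels are available.

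Set $F_0=0$. Given $F_{i-1}\in\mathcal F$, the residual $r=f-F_{i-1}$ lies in $2\mathcal F$. Draw $J$ indices independently and uniformly from $\{1,\dots,t\}$. Run the weak learner at scale $2$ on these inputs with target $r$, and let $\bar h$ be the average of its $J$ hypotheses. Each hypothesis is independent of the draw on which it is evaluated. Thus (1) and Jensen's inequality give, conditionally on the inputs and the earlier stages,

$$\mathbb E\|r-\bar h\|_t^2\le q\|r\|_t^2+4\sqrt{\tau/J}.$$

Let $F_i$ be a member of $\mathcal F$ nearest to $F_{i-1}+\bar h$ in $\|\cdot\|_t$. The restriction of $\mathcal F$ to the inputs is compact and convex. So $F_i$ exists, its values on the inputs are unique, and $\|f-F_i\|_t\le\|r-\bar h\|_t$. By induction,

$$\mathbb E\|f-F_N\|_t^2\le q^N+\frac4\gamma\sqrt{\tau/J}.$$

The procedure treats the $t$ exchangeable inputs symmetrically, so the left side equals $\mathbb E\|y_t-F_N(x_t)\|^2$.

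The procedure needs $y_t$ only if index $t$ is drawn, which has probability at most $NJ/t$. In that event we predict $0$ and pay at most $1$. Otherwise we predict $F_N(x_t)$. ∎

## B Proof of Theorem 5.1

### B.1 Admissibility and the Hard Stream

The map $M\mapsto f_M$ is linear, so both classes are symmetric polytopes. We have $\sum_{j\le i}a_j^2=1-q^i$ and $\alpha+\beta\le1$. Hence $\|f_{\chi_u}(x)\|\le1$, and the bound extends to all of $\mathcal M$ by convexity.

Draw $\omega$ uniformly from $\{0,1\}^n$. Let the target be $f_{\chi_\omega}$, and let $x_t=\omega_1\cdots\omega_{t-1}$ for $t\le n$. Everything seen before the prediction in round $t$ is determined by $\omega_1,\dots,\omega_{t-1}$. At $x_t$, the values $b_1,\dots,b_k$ are deterministic, while $b_+=\omega_t$ and $b_-=1-\omega_t$.

The last coordinate of $y_t$ therefore has conditional variance $q^k$ in (2), and $q^{k-1}\beta^2/4=q^k/16$ in (3). No prediction has smaller expected square loss. It remains to construct the weak learner.

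### B.2 Three Lemmas

For distinct nodes $u,v$, let $c(u,v)\in\{1,2\}$ be the number of them that differ from $o$. A *strand* is either the zero function or a function

$$P=(\chi_u-\chi_v)/c(u,v).$$

Strands belong to $\mathcal M$. Let $z$ be the longest common prefix of $u$ and $v$. Then $P$ equals $1/c(u,v)$ on the path from $z$ down to $u$, and $-1/c(u,v)$ on the path from $z$ down to $v$, with $z$ excluded from both paths. It vanishes elsewhere.

The first lemma is a form of the standard path decomposition of flows (Ahuja et al., 1993).

**Lemma B.1.** *For every $M\in\mathcal M$, there is a random strand $P$ with $\mathbb EP=M$ and $\mathbb E|P(w)|=|M(w)|$ at every node $w$.*

*Proof.* Consider weights $\lambda_{uv}\ge0$ on ordered pairs of distinct nodes such that

$$M=\sum\lambda_{uv}(\chi_u-\chi_v),\qquad \sum\lambda_{uv}\,c(u,v)\le1 .$$

Such weights exist, by pairing each node with $o$, and they form a compact set. Choose weights that minimize $\sum\lambda_{uv}\operatorname{dist}(u,v)$, where $\operatorname{dist}$ is the tree distance.

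Suppose that two pairs $(u,v)$ and $(u',v')$ of positive weight contribute $+1$ and $-1$, respectively, at some node $w$. Then $u,v'$ lie in the subtree of $w$, and $v,u'$ lie outside it. Both pairs are joined through the edge above $w$, so

$$\operatorname{dist}(u,v')+\operatorname{dist}(u',v)\le\operatorname{dist}(u,v)+\operatorname{dist}(u',v')-2 .$$

Move a small equal weight from the two pairs to $(u,v')$ and $(u',v)$, discarding any pair with equal endpoints. Both constraints are preserved and the objective decreases, which is a contradiction.

Thus the contributions at each node have a common sign. Choose the strand of $(u,v)$ with probability $\lambda_{uv}c(u,v)$, and the zero strand with the remaining probability. ∎

**Lemma B.2.** *For $M\in\mathcal M$ and any set $X$ of at most $T$ inputs,*

$$\sum_{x\in X}\min\{|M(x0)|,|M(x1)|\}\le\ln(T+1).$$

*Proof.* Call a set of nodes an antichain if none is a prefix of another. The sum of $|M|$ over an antichain is at most $1$, since this holds for each $\chi_u$.

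The children of any $i\ge1$ distinct inputs contain an antichain of size $i+1$. To see this, process the inputs in order of length, starting with both children of the first. For each later input $x$, delete the current node that is a prefix of $x$, if there is one, and add $x0$ and $x1$. The set remains an antichain and grows by at least one.

The $i$-th largest term of the sum is therefore at most $1/(i+1)$, and the claim follows. ∎

The third lemma is the exponentiated gradient bound of Kivinen and Warmuth (1997), in the form we need. Suppose that each of finitely many experts $e$ offers a function $g_t^e\in\mathcal F$ determined by the first $t-1$ rounds. Starting from a prior $p_1$, define

$$h_t=\sum_ep_t(e)g_t^e,\qquad \ell_t(e)=2\langle h_t(x_t)-y_t,\,g_t^e(x_t)\rangle,\qquad p_{t+1}(e)\propto p_t(e)\exp(-\eta\ell_t(e)).$$

This learner is deterministic, and $h_t\in\mathcal F$.

**Lemma B.3.** *Fix the stream, and let $e$ be a random expert with $\mathbb E\ln(1/p_1(e))\le\Lambda$. Put $L=\sum_t\|y_t-h_t(x_t)\|^2$ and $L^*=\sum_t\|y_t-\mathbb Eg_t^e(x_t)\|^2$. Then*

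$$L\le L^*+\Lambda/\eta+2\eta L .\tag{4}$$

*Proof.* The values of $\ell_t$ lie in an interval of length $4\|h_t(x_t)-y_t\|$. Hoeffding's lemma gives

$$\ln\sum_{e'}p_t(e')\exp(-\eta\ell_t(e'))\le-\eta\langle p_t,\ell_t\rangle+2\eta^2\|h_t(x_t)-y_t\|^2 .$$

The left sides telescope, and for every $e$ their sum is at least $\ln p_1(e)-\eta\sum_t\ell_t(e)$. Taking expectations over $e$ yields

$$\sum_t2\big\langle h_t(x_t)-y_t,\ h_t(x_t)-\mathbb Eg_t^e(x_t)\big\rangle\le\Lambda/\eta+2\eta L .$$

By convexity of the square loss, the left side is at least $L-L^*$. ∎

### B.3 The Experts and a Good Mixture

We index experts by their rare updates, following Herbster and Warmuth (1998) and Ben-David et al. (2009).

For an input $x$, let $V(x)$ consist of all prefixes of $x$ together with $x0$ and $x1$. This set is prefix-closed and has at most $n+2$ elements. For any nonempty prefix-closed set $A$, we have $\chi_u\mathbf 1_A=\chi_{u'}$, where $u'$ is the longest prefix of $u$ in $A$. Consequently, multiplication by $\mathbf 1_A$ preserves $\mathcal M$, and the strands have at most $Q=2(n+2)^2$ distinct restrictions to $V(x)$. Number these restrictions in a fixed way for each $x$.

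An *expert* is a list of $T$ instructions. It maintains $G_t\in\mathcal M$, starting at $G_1=0$, and offers $f_{G_t}$. After round $t$ it executes instruction $t$, which is either

- keep the current function, or
- overwrite it on $V(x_t)$ with restriction number $i$, for a specified $i\le Q$.

An instruction is skipped if the restriction does not exist or the result is not in $\mathcal M$. Under the prior, the instructions are independent. Each is "keep" with probability $T/(T+1)$ and is otherwise uniform among the $Q$ overwrites. An expert with $j$ overwrites therefore satisfies

$$\ln(1/p_1(e))\le1+j\ln\big((T+1)Q\big).\tag{5}$$

**Lemma B.4.** *Let $s=2(k+1)K+4\ln(T+1)$. For every target $f_M$ and all inputs $x_1,\dots,x_T$, there is a random expert with at most $s$ overwrites in expectation and*

$$L^*\le q\sum_t\|y_t\|^2+8\min\{s,T\}.$$

*Proof.* Draw $P$ as in Lemma B.1. The *links* of an input $x$ are the pairs $(\pi_{j-1}x,\pi_jx)$, of type $j$ for $1\le j\le k$, and the pairs $(\pi_kx,x0)$ and $(\pi_kx,x1)$, of type $k+1$.

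**Step 1: key nodes.** A node $w$ with $P(w)\ne0$ is *key* if it is exposed or marked, defined as follows.

- It is *exposed* if some input has a link $(w',w)$ with $P(w')=0$.
- If it is a child of one of $x_1,\dots,x_T$, with sibling $\bar w$, it is *marked* with probability $\min\{1,|M(\bar w)|/|M(w)|\}$. We use one coin per node, independent of $P$.

The ratio is defined because $P(w)\ne0$ implies $M(w)\ne0$ almost surely.

Suppose that $w$ is exposed through a link $(w',w)$ of type $j$, and let $z$ be the node at which the two paths of $P$ start. Then $|w'|\le|z|<|w|$ and $|w|-|w'|\le K^{k+2-j}$. Since $|w|$ is a multiple of $K^{k+1-j}$, it has at most $K$ possible values. There are two paths and $k+1$ types, so at most $2(k+1)K$ nodes are exposed.

Nonzero values of $P$ have magnitude at least $1/2$, so $\Pr(P(w)\ne0)\le2|M(w)|$. A child $w$ of an input in the stream is therefore marked with probability at most $2\min\{|M(w)|,|M(\bar w)|\}$. By Lemma B.2, at most $4\ln(T+1)$ nodes are marked in expectation. Hence the expected number of key nodes is at most $s$.

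**Step 2: the expert.** Let $A_1$ be empty. Call round $t$ a *switch* if $V(x_t)\setminus A_t$ contains a key node. At a switch, set $A_{t+1}=A_t\cup V(x_t)$, and otherwise set $A_{t+1}=A_t$.

Put $G_t=P\mathbf 1_{A_t}\in\mathcal M$. This is the trajectory of the expert that overwrites with the restriction of $P$ at each switch. Every switch adds a new key node to $A_t$. Writing $\theta_t$ for the probability of a switch in round $t$, we obtain

$$\sum_t\theta_t\le\min\{s,T\}.\tag{6}$$

**Step 3: the untracked part.** Fix $t$ and define

$$\rho=\mathbb E\big[(P-G_t)\mathbf 1\{t\text{ is not a switch}\}\big].$$

Let $(w',w)$ be a link of $x_t$. Suppose that the quantity inside this expectation is nonzero at $w$. Then $P(w)\neq0$, $w\in V(x_t)\setminus A_t$, and there is no switch, so $w$ is not key. In particular $P(w')\ne0$. As $w'$ is a prefix of $w$, the two nodes lie on the same path of $P$, and so $P(w')=P(w)$. Lemma B.1 now gives

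$$|\rho(w)|\le\min\{|M(w')|,|M(w)|\},\qquad \rho(w)\ne0\ \Rightarrow\ M(w')M(w)>0 .\tag{7}$$

If $w$ is a child of $x_t$, it must also be unmarked. Hence

$$|\rho(w)|\le\max\{0,\ |M(w)|-|M(\bar w)|\}.\tag{8}$$

Let $b_j,b_\pm$ be the values of $M$ associated with $x_t$, and let $\rho_j,\rho_\pm$ be those of $\rho$. By (7), $|\rho_j|\le|b_{j-1}|$ for $1\le j\le k$, where $b_0=0$. We claim that

$$\|f_\rho(x_t)\|^2\le q\|y_t\|^2 .\tag{9}$$

For class (2), inequality (8) shows that at most one of $\rho_+,\rho_-$ is nonzero. Together, (7) and (8) give $|\rho_+-\rho_-|\le\min\{|b_k|,|b_+-b_-|\}$. Since $\gamma+q=1$,

$$\|f_\rho(x_t)\|^2\le\sum_{j=1}^{k-1}\gamma q^jb_j^2+q^k\big(\gamma b_k^2+q(b_+-b_-)^2\big)=q\|y_t\|^2 .$$

For class (3), note that $\alpha=\gamma/(\sqrt{1+\gamma}+\sqrt q)$ and $(\alpha+\beta)^2=(1+\gamma)/4$. Therefore

$$\frac{\alpha^2}\gamma+\frac{\beta^2}{q(\alpha+\beta)^2}\le\frac\gamma{1+\gamma}+\frac1{1+\gamma}=1 .$$

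The two parts of (7) imply $(\alpha+\beta)|\rho_+|\le|\alpha b_k+\beta b_+|$. By Cauchy–Schwarz,

$$(\alpha\rho_k+\beta\rho_+)^2\le\gamma\rho_k^2+q(\alpha+\beta)^2\rho_+^2\le\gamma b_{k-1}^2+q(\alpha b_k+\beta b_+)^2 .$$

It follows that

$$\|f_\rho(x_t)\|^2\le\sum_{j=1}^{k-1}\gamma q^jb_j^2+q^k(\alpha b_k+\beta b_+)^2=q\|y_t\|^2 ,$$

which completes the proof of (9).

**Step 4: summing.** By linearity, $y_t-\mathbb Ef_{G_t}(x_t)=\mathbb Ef_{P-G_t}(x_t)$. The event of no switch contributes $f_\rho(x_t)$ to this expectation. The event of a switch contributes a vector of norm at most $2\theta_t$. Thus

$$\|y_t-\mathbb Ef_{G_t}(x_t)\|^2\le\big(\sqrt q\,\|y_t\|+2\theta_t\big)^2\le q\|y_t\|^2+8\theta_t .$$

Summing over $t$ and using (6) proves the lemma. ∎

### B.4 The Weak Learner

Put $\Lambda=1+s\ln((T+1)Q)$. By (5), the random expert of Lemma B.4 satisfies the hypothesis of Lemma B.3. Take $\eta=\sqrt{\Lambda/(8T)}$, which depends on neither the target nor the inputs. Using $L\le4T$ and $\min\{s,T\}\le\sqrt{\Lambda T}$ in (4), we get

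$$L\le q\sum_t\|y_t\|^2+14\sqrt{\Lambda T}.$$

Suppose first that $T\le n^2$. Since $n\ge4$, we have $T+1\le n^3$ and $Q\le n^4$. Also $\ln n=(k+1)\ln K\le(k+1)K$. Hence $s\le14(k+1)K$ and $\Lambda\le99(k+1)^2K\ln K$. Since $14^2\cdot99<2\cdot10^4$, the excess loss is at most $\sqrt{\tau T}$.

If $T>n^2$, use instead the constant experts $\pm f_{\chi_u}$ with the uniform prior. There are fewer than $2^{n+2}$ of them, and the target is a mixture of them, so we may take $L^*=0$. With $\eta=1/4$, inequality (4) gives

$$L\le8(n+2)\ln2\le9n\le\sqrt{\tau T}.$$

This proves Theorem 5.1. ∎

For the remark in Section 5, use the experts of Section B.3 with $\eta=\gamma/4$, for any $T$. Since $q/(1-\gamma/2)\le1-\gamma/2$, inequality (4) and Lemma B.4 give $L\le(1-\gamma/2)\sum_t\|y_t\|^2+16s+8\Lambda/\gamma$.

## C Proof of Theorem 6.1

Write $r_i=f-\sum_{j\le i}h_j$. Since $h_j\in2^{j-1}\mathcal F$, convexity and symmetry give $r_{i-1}\in2^{i-1}\mathcal F$. The target $r_{i-1}$ of learner $i$ stays fixed between its restarts.

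Let $u_i$ be the number of examples fed to learner $i$ since its last restart. By Lemma 4.2,

$$0\le u_i<U_i:=\big\lceil16^{i-1}\tau/(\gamma\delta)^2\big\rceil\le16^N\tau/(\gamma\delta)^2 .$$

Every round with a failure strictly increases $(u_1,\dots,u_N)$ in lexicographic order, and other rounds leave it unchanged. There are therefore fewer than $\prod_iU_i$ rounds with a failure.

In any other round, $\|r_i(x_t)\|^2\le q\|r_{i-1}(x_t)\|^2+\gamma\delta$ for every $i$. Hence

$$\|r_N(x_t)\|^2\le q^N+\gamma\delta\sum_{i\ge0}q^i=q^N+\delta .\qquad∎$$

## D Proof of Theorem 6.2

**Rounds with a failure.** Targets at level $j$ lie in $B_j\mathcal F$ and stay fixed between restarts of that level. Let $n_j$ be the number of learners at level $j$, and let $U_j=\lceil B_j^4\tau/\kappa^4\rceil$. By Lemma 4.2, level $j$ is fed fewer than $n_jU_j$ examples between restarts. The lexicographic argument of Appendix C bounds the number of rounds with a failure by $\prod_{j\le m+1}n_jU_j\le C\tau^{m+1}$.

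**Other rounds.** Fix a round without a failure and evaluate all functions at $x_t$. Since $\sqrt q\le1-\gamma/2$, each learner's target value $r=y_t-g$ and prediction $h$ satisfy

$$\|r-h\|\le(1-\gamma/2)\|r\|+\kappa,\qquad\text{and so}\qquad \frac\gamma2\|r\|-\kappa\le\|h\|\le2\|r\|+\kappa .\tag{10}$$

We claim that some learner has $\|r\|\le6\kappa/\gamma$. Suppose not. We construct a path from the root whose predictions $h_1,\dots,h_{m+1}$ have norm at most $5$, with each at distance at least $\kappa$ from the span of its predecessors. These would be $m+1$ linearly independent vectors in $\mathbb R^m$, a contradiction.

Suppose that $h_1,\dots,h_j$ have been chosen, where $0\le j\le m$, and let $W$ be their span. For $j=0$, choose the root. For $j\ge1$, write the orthogonal projection of $y_t$ onto $W$ as $\sum_ic_ih_i$. The vectors $h_i$ span a parallelepiped of $j$-dimensional volume at least $\kappa^j$. Cramer's rule and Hadamard's inequality therefore give

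$$|c_i|\le5^{j-1}/\kappa^j\le D .$$

Round each $c_i$ toward zero to a point of $\Gamma$, and choose the corresponding child. Rounding changes $\sum_ic_ih_i$ by at most $\kappa$ in norm.

In both cases, the chosen learner has $r=r^\perp+r'$, where $r^\perp\perp W$, $\|r^\perp\|\le1$, $r'\in W$ and $\|r'\|\le\kappa$. By (10), its prediction satisfies $\|h_{j+1}\|\le2(1+\kappa)+\kappa\le5$. Its distance from $W$ is at least

$$\|r^\perp\|-\|r-h_{j+1}\|\ge\frac\gamma2\|r\|-2\kappa>\kappa .$$

This completes the construction and proves the claim.

By the claim and (10), the learner selected by Algorithm 2 has $\|h\|\le12\kappa/\gamma+\kappa$. Applying (10) to that learner gives

$$\|y_t-g(x_t)\|\le\frac2\gamma\Big(\frac{12\kappa}\gamma+2\kappa\Big)\le\frac{28\kappa}{\gamma^2}=\sqrt\epsilon .\qquad∎$$
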